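# Automata Learning from Equal-Length Preference Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsiung, Biswas and Chaudhuri showed that Moore machines can be learned from preference and equivalence queries. Their learner compares sequences of arbitrary lengths. We ask what can be learned when the teacher compares only sequences of equal length. With exact equivalence queries, we identify an $n$-state target in polynomial time using $O(n^3)$ equivalence queries. This is optimal up to a logarithmic factor for deterministic learners with polynomial-size hypotheses. If equivalence queries check only the order at each length, two preference classes remain learnable in polynomial time, but three do not unless P = NP. Indeed, for every $\alpha<1$ it is NP-hard to distinguish preferences represented by an $n$-state Moore machine from preferences that need more than $2^{2^{(\log n)^\alpha}}$ states. One extra bit of feedback per counterexample restores polynomial-time learning.

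## 1 Introduction

Active automata learning classically infers a finite-state model from membership and equivalence queries [2]. The REMAP algorithm of Hsiung, Biswas and Chaudhuri [13] replaces membership queries by *preference queries*, which ask which of two sequences has the higher output. It identifies an $n$-state Moore machine with output alphabet $\Sigma^O$ using $O(n+|\Sigma^O|)$ equivalence queries.

REMAP sorts all the sequences in its table, so its teacher must rank a two-step trajectory against a fifty-step one. A standard protocol for eliciting human preferences instead presents two segments of the same length [7]. This suggests a question: *can a Moore machine be learned efficiently when only sequences of equal length can be compared?*

The restriction is serious. A loop in an automaton identifies sequences of different lengths, and no permitted query tests such an identification. Learning the rank of each sequence within its own length does not solve the problem either. If the first few letters select one of several cycles of prime length, the ranks can have a period equal to the product of the primes.

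We show that the answer depends on what a counterexample reveals.

| A counterexample is | Outcome |
|---|---|
| a misclassified sequence and its output | polynomial time, $\tilde\Theta(n^3)$ equivalence queries |
| a misclassified sequence | polynomial time |
| a misordered pair, with two classes | polynomial time |
| a misordered pair, with three classes | NP-hard |

Our contributions are (a) STRETCH, an exact learner that uses only equal-length comparisons, (b) a nearly matching lower bound on equivalence queries, and (c) a threshold between two and three classes for purely ordinal learning, with an inapproximability gap larger than every quasi-polynomial.

## 2 Background

***Moore Machines.*** The target is a minimal Moore machine $\langle Q,q_0,\Sigma^I,\Sigma^O,\delta,L\rangle$ with $n$ states and a totally ordered output alphabet. It computes $f(s)=L(\delta(q_0,s))$, which takes $k\le n$ distinct values, its *classes*. We write $\varepsilon$ for the empty sequence, $s_{\le j}$ for the first $j$ letters of $s$, and $s_{>j}$ for the rest. Logarithms are binary.

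***Separating Suffixes.*** For a finite set $E$ of sequences, write $s\equiv_E t$ if $f(se)=f(te)$ for all $e\in E$. This relation induces a partition of $Q$, which can be properly refined at most $n-1$ times. Angluin's L\* [2] uses such refinements to learn a Moore machine in polynomial time from membership queries, which return $f(s)$, and equivalence queries.

## 3 Problem Statement

Let $\mathrm{cmp}_f(s,t)\in\{<,=,>\}$ be the relation between $f(s)$ and $f(t)$.

**Definition 1 (Equal-Length Preference Query).** The learner submits $s,t$ with $|s|=|t|$ and receives $\mathrm{cmp}_f(s,t)$.

Unless stated otherwise, all preference queries below are of this kind.

**Definition 2 (Equivalence Queries).** The learner submits an explicitly written Moore machine computing a function $h$.

- A *strong* query accepts if $h=f$. Otherwise it returns a sequence $c$ with $h(c)\ne f(c)$, together with $f(c)$.
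- A *weak* query is the same, but withholds $f(c)$.
- An *ordinal* query accepts if $\mathrm{cmp}_h(s,t)=\mathrm{cmp}_f(s,t)$ whenever $|s|=|t|$. Otherwise it returns a violating pair. Here $h$ may use any totally ordered set of outputs.

Strong queries are those analyzed in [13]. Ordinal queries are the equal-length version of the order-respecting equivalence defined there.

The learner knows the alphabets but not $n$, and must get a hypothesis accepted. Counterexamples are adversarial, and $m$ denotes their maximum length. A learner is *efficient* if its hypothesis sizes and its number of equivalence queries are polynomial in $n,|\Sigma^I|,|\Sigma^O|$, and its running time is polynomial in these and $m$. Without the size bound, a learner could gain time by submitting huge hypotheses that force long counterexamples.

## 4 The STRETCH Algorithm

STRETCH learns the first $\nu$ layers of the target directly. For each state in layer $\nu$, it guesses a loop on a path to that state. Repeating the loop lengthens a sequence without changing its state, which makes some unequal lengths comparable. The algorithm runs in *phases* $\nu=1,2,4,\dots$. Throughout, it keeps a suffix set $E$ and a list of *anchors*, which are past counterexamples with their outputs.

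### 4.1 The Trunk

The *trunk* consists of sets $S_j\subseteq(\Sigma^I)^j$ for $0\le j\le\nu$, with $S_0=\{\varepsilon\}$. To *close* it, take $j=0,\dots,\nu-1$ in turn. For each $s\in S_j$ and letter $\sigma$, look for $t\in S_{j+1}$ with $t\equiv_E s\sigma$. If there is none, insert $t=s\sigma$. Set $\hat\delta(s,\sigma)=t$.

Within a phase, nothing is removed from these sets. The members of $S_j$ reach distinct target states, so $|S_j|\le n$. Members of $S_\nu$ are *roots*, and the other members of the trunk are *inner states*.

### 4.2 Guesses and Stretching

**Definition 3.** A *guess* for a root $u$ is a factorization $u=xyz$ with $y\neq\varepsilon$. Its *period* is $p=|y|$. It is *true* if $\delta(q_0,x)=\delta(q_0,xy)$.

Each new root receives a list of its $\nu(\nu+1)/2$ guesses. The first guess not yet discarded is *current*. Given the current guess, define for $s=uv$ the set of *admissible lengths* and the *stretches* of $s$:
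$$\Lambda(s)=\{|s|+ip: i\ge0\},\qquad s[\,|s|+ip\,]=xy^{1+i}zv .$$
For an inner state, put $\Lambda(s)=\{|s|\}$ and $s[\,|s|\,]=s$. In both cases $s[\ell]$ has length $\ell$.

### 4.3 Making a Hypothesis

For each root $u$, grow a *branch* $B_u$ afresh from $\{u\}$ in breadth-first order. For each $s\in B_u$ and letter $\sigma$, look for $t\in B_u$ with $|s|+1\in\Lambda(t)$ and $t[\,|s|+1\,]\equiv_E s\sigma$. If there is none, insert $t=s\sigma$. Set $\hat\delta(s,\sigma)=t$.

If $|B_u|$ exceeds $\nu p$, the branch *overflows*. In that event, discard the guess and regrow the branch with the next one. Every member of a completed branch therefore has length at most $\nu+\nu p-1<2\nu^2$.

The states of the hypothesis are the inner states and the members of the branches. The initial state is $\varepsilon$. By construction, every transition $t=\hat\delta(s,\sigma)$ satisfies
$$\Lambda(s)+1\subseteq\Lambda(t)\qquad\text{and}\qquad t[\,|s|+1\,]\equiv_E s\sigma. \tag{1}$$

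To assign the output of $s$, look for an anchor $a$ such that $|a|\in\Lambda(s)$ and $s[\,|a|\,]$ ties with $a$. If one exists, set $\hat L(s)=f(a)$. Otherwise choose any output.

### 4.4 Processing a Counterexample

Let $c$ be a counterexample of length $\ell$, and let $s_j$ be the hypothesis state reached on $c_{\le j}$. By (1), $j\in\Lambda(s_j)$. Hence the sequences
$$w_j=s_j[j]\,c_{>j}\qquad(0\le j\le\ell)$$
are defined and all have length $\ell$. Note that $w_0=c$. Compare $w_\ell$ with $c$.

If they do not tie, binary search finds $j$ with $f(w_j)=f(c)\ne f(w_{j+1})$. Put $s=s_j$, $t=s_{j+1}$ and $e=c_{>j+1}$, and let $\sigma$ be letter $j+1$ of $c$. Compare $s\sigma e$ with $t[\,|s|+1\,]e$.

- **(a)** If these do not tie, add $e$ to $E$.
- **(b)** If they tie, discard the guess of the branch containing $s$.

If $w_\ell$ and $c$ tie, put $s=s_\ell$.

- **(c)** If some anchor $a$ has $f(a)=f(c)$ and $|a|\in\Lambda(s)$, discard the guess of the branch containing $s$.
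- **(d)** Otherwise, make $c$ an anchor.

Lemma 2 shows that $s$ does belong to a branch in rules (b) and (c).

### 4.5 STRETCH

**Algorithm 1.**

1. Start with $E=\{\varepsilon\}$, no anchors, and $\nu=1$.
2. Begin a phase with $S_0=\{\varepsilon\}$ and $S_1=\dots=S_\nu=\emptyset$.
3. Close the trunk and make a hypothesis. If a root runs out of guesses, double $\nu$ and go to step 2.
4. Ask a strong equivalence query. If it accepts, return the minimized hypothesis.
5. Process the counterexample and go to step 3.

## 5 Theoretical Guarantees of STRETCH

We first show that true guesses survive once $\nu\ge n$. We then count the counterexamples and prove that the count is nearly optimal.

**Lemma 1.** *If the current guess of $u$ is true, then all stretches of any $s\in B_u$ reach the same target state as $s$, and $|B_u|\le np$.*

*Proof.* The first claim holds because $y$ is a loop at $\delta(q_0,x)$. Suppose that $t$ is inserted before $t'$, that their lengths are congruent modulo $p$, and that they reach the same target state. Breadth-first order gives $|t|\le|t'|$, so $|t'|\in\Lambda(t)$. The first claim gives $t[\,|t'|\,]\equiv_E t'$, so $t'$ would not have been inserted. Thus $B_u$ has at most one member for each target state and residue. ∎

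**Lemma 2.** *Rule (a) is applied at most $n-1$ times in the whole run. In rules (b) and (c), the state $s$ belongs to a branch whose guess is false.*

*Proof.* In rule (a), the sequences $s\sigma$ and $t[\,|s|+1\,]$ are $\equiv_E$-equivalent by (1), and $e$ separates them. So the partition of $Q$ is properly refined.

Consider rule (b). If $s$ were inner, then $j=|s|$ and the tied sequences would be $w_j$ and $w_{j+1}$, which do not tie. So $s$ and $t$ lie in one branch. If its guess were true, Lemma 1 would give the contradiction
$$f(w_j)=f(s\sigma e)=f(t[\,|s|+1\,]e)=f(w_{j+1}).$$

In rule (c) we have $f(s[\ell])=f(c)$. Suppose that $s$ is inner or that its guess is true. Then every stretch of $s$ has output $f(c)$, so $s[\,|a|\,]$ ties with $a$. Hence $\hat L(s)$ was copied from some anchor that ties with a stretch of $s$. This gives $\hat L(s)=f(c)$, although $c$ is a counterexample. ∎

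The next lemma bounds the number of anchors independently of the number of roots and guesses. The reason is that one anchor serves all guesses with the same period.

**Lemma 3.** *Rule (d) is applied at most $3k\nu^2$ times in phase $\nu$.*

*Proof.* Since $\ell\in\Lambda(s)$, no two anchors have the same output and length. So at most $2k\nu^2$ anchors have length below $2\nu^2$.

If a new anchor $c$ has length $\ell\ge2\nu^2$, then $s$ lies in a branch, of period $p$ say. Charge $c$ to the triple $(f(c),p,\ell\bmod p)$. An earlier anchor $a$ charged to this triple in this phase would satisfy $|a|\ge2\nu^2>|s|$ and $|a|\equiv\ell\equiv|s|\pmod p$. Then $|a|\in\Lambda(s)$, and rule (c) would have applied. So each triple is charged at most once, and there are at most $k\sum_{p\le\nu}p\le k\nu^2$ triples. ∎

**Theorem 1 (Query Complexity).** *STRETCH is efficient and returns the minimal target machine. It makes at most $23n^3$ strong equivalence queries, each on a hypothesis with at most $6n^3$ states, and $\mathrm{poly}(n,|\Sigma^I|)+O(n^3\log m)$ preference queries.*

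*Proof.* If $\nu\ge n$, two of the $\nu+1$ prefixes of any root reach the same state, so every root has a true guess. This guess never overflows, by Lemma 1, and no rule discards it, by Lemma 2. Such a phase is therefore the last, and $\nu<2n$ throughout.

A phase has at most $n$ roots, and so at most $n\nu^2$ guesses. With Lemma 3, rules (b), (c) and (d) are applied at most $(n+3k)\nu^2\le4n\nu^2$ times in the phase. The sum of $\nu^2$ over all phases is less than $16n^2/3$. Adding rule (a) and the final query gives at most $n+64n^3/3\le23n^3$ equivalence queries. In particular some hypothesis is accepted, and its minimization is the target.

A hypothesis has at most $n\nu+n\nu^2\le6n^3$ states. There are at most $n$ suffixes and $O(n^3)$ anchors and guesses, so building all the hypotheses takes $\mathrm{poly}(n,|\Sigma^I|)$ comparisons. Each counterexample takes $O(\log m)$ more. All queried sequences have length at most $m+O(n^2)$, so the running time is polynomial. ∎

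**Corollary 1.** *There is an efficient learner that uses $O(|\Sigma^O|\,n^6)$ weak equivalence queries.*

*Proof.* Rules (a) and (b) do not use the value $f(c)$. Drop the anchors. Instead, give each hypothesis state a set of candidate outputs, initially $\Sigma^O$, and let it use any candidate. In place of (c) and (d), delete $\hat L(s)$ from the set of $s$, and discard the guess if the set becomes empty. Rebuild the transitions and reset all sets only when $E$, $\nu$ or a guess changes.

If $s$ is inner or its guess is true, then $f(s)=f(s[\ell])=f(c)\ne\hat L(s)$, so $f(s)$ is never deleted. Hence the new rule discards only false guesses. As before, there are $O(n^3)$ rebuilds. Between two rebuilds there are at most $6n^3|\Sigma^O|$ deletions. ∎

**Theorem 2 (Lower Bound).** *Fix an integer $\kappa\ge1$. Let $n\ge16$, $1\le r\le n/8$, $|\Sigma^I|=r+1$ and $|\Sigma^O|=2r+1$. Suppose a deterministic learner identifies all targets with at most $n$ states using hypotheses with at most $n^\kappa$ states. Then it needs $\Omega(rn^2/\log n)$ strong equivalence queries in the worst case, however many preference queries it makes.*

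*Proof.* Let the letters be $\sigma_0,\dots,\sigma_r$, and let $\mathcal P$ be the set of primes in $(n/4,n/2]$. For $p\in\mathcal P$ and a table $B:\mathbb Z_p\times\{1,\dots,r\}\to\{0,1\}$, define
$$f_{p,B}(\sigma_0^\ell\sigma_j)=2j-B(\ell\bmod p,\,j)\qquad(1\le j\le r),$$
with output $0$ on all other sequences. This needs at most $p+2r+1\le n$ states. All these targets answer every preference query in the same way.

The adversary keeps a partial table $B_p$ for each $p\in\mathcal P$. Initially only $B_p(0,j)=0$ and $B_p(1,j)=1$ are set, for every $j$. Call $p$ *live* while fewer than $R=\lceil r(n/4-2)/(2\kappa)\rceil$ further entries of $B_p$ are set. Filling a column $j$ takes $p-2>n/4-2$ further entries, so a live prime has fewer than $r/(2\kappa)$ full columns.

Given a hypothesis $h$, its state after reading $\sigma_0^\ell$ is periodic for $\ell\ge n^\kappa$, with some period $P\le n^\kappa$. Let $D$ be the set of live primes dividing $P$. Since $n/4\ge\sqrt n$, we have $|D|\le2\kappa$. So some column $j$ is full for no prime in $D$. Using the Chinese remainder theorem in the first and third steps, choose:

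1. $\ell_0\ge n^\kappa$ such that $B_p(\ell_0\bmod p,j)$ is unset for all $p\in D$;
2. a bit $\beta$ with $h(\sigma_0^{\ell_0}\sigma_j)\ne2j-\beta$;
3. $\ell\ge\ell_0$ with $\ell\equiv\ell_0\pmod P$ and $\ell\equiv\beta\pmod p$ for every live $p\notin D$.

The adversary returns $\sigma_0^\ell\sigma_j$ with output $2j-\beta$, and sets $B_p(\ell\bmod p,j)=\beta$ for all $p\in D$. This answer contradicts $h$. It agrees with the table of every prime that was live at the start of the round.

Each round sets at most $2\kappa$ entries. So some prime is live at the start of each of the first $\lceil|\mathcal P|R/(2\kappa)\rceil$ rounds. Take a prime that is live at the start of the last of them. Any completion of its table gives a target consistent with all these answers. Finally, $|\mathcal P|=\Omega(n/\log n)$ and $R=\Omega(rn)$. ∎

For $r=\lfloor n/8\rfloor$ the bound is $\Omega(n^3/\log n)$, while REMAP needs $O(n)$ equivalence queries on the same targets. For a binary input alphabet the bound is $\Omega(n^2/\log n)$.

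## 6 Learning from Ordinal Equivalence Queries

An ordinal query accepts more hypotheses than an exact one, but its counterexamples say less. With two classes, learning remains easy.

**Theorem 3 (Two Classes).** *Targets with at most two classes are efficiently learnable from preference and ordinal equivalence queries.*

*Proof.* Fix a letter $\sigma$ and let $g(s)=\mathrm{cmp}_f(s,\sigma^{|s|})$, read as $-1$, $0$ or $1$. A product machine with $n^2$ states computes $g$, and one preference query evaluates it. Because $f$ takes at most two values, $g$ and $f$ order the sequences of each length identically. Run L\* on $g$. If $(s,t)$ is an ordinal counterexample to $h$, then $h$ differs from $g$ on $s$ or on $t$, and evaluating $g$ tells which. ∎

With three classes, even complete knowledge of the preferences is not enough.

**Definition 4.** A *comparator* is a Moore machine with inputs $\Sigma^I\times\Sigma^I$ and outputs $\{<,=,>\}$ that defines a total preorder on the sequences of each length. A Moore machine $h$ *represents* the comparator if $\mathrm{cmp}_h$ agrees with it on all equal-length pairs.

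**Theorem 4 (Three Classes).** *Fix $0<\alpha<1$. Given a comparator for $\Sigma^I=\{0,1\}$ and an integer $n$ in unary, it is NP-hard to distinguish the following cases.*

- *Yes: some Moore machine with three outputs and at most $n$ states represents the comparator.*
- *No: every representing Moore machine, with any number of outputs, has more than $2^{2^{(\log n)^\alpha}}$ states.*

The reduction creates cycles of preferences spread across different lengths. A machine can resolve such a cycle only by counting the length modulo an additional prime. In the yes case one additional prime per part of the machine suffices. In the no case some part needs many, and pays for their product.

### 6.1 The Construction

A *constraint system* $\Phi$ has a set $X$ of variables with values in $\mathbb Z_A$, and a list of constraints. Each constraint involves between $1$ and $d$ distinct variables and is given by its list of satisfying tuples. The *value* of $\Phi$ is the largest fraction of constraints satisfied by one assignment. We use the following result of Dinur, Fischer, Kindler, Raz and Safra [8], restated in [9, Theorem 1.5].

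**Low-Error PCP Theorem.** *For every $0<\alpha'<1$ there are a constant $d$ and a polynomial-time map from 3-SAT formulas of size $N$ to constraint systems with $A\le N^{O(1)}$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $2^{-(\log N)^{\alpha'}}$.*

We assume that every constraint has a satisfying tuple. Otherwise the formula is visibly unsatisfiable, and we output a fixed no-instance.

***The Graph.*** A *literal* is a pair $(x,\beta)\in X\times\mathbb Z_A$. A set $W$ of literals is a *cover* if every constraint has a satisfying tuple whose literals all lie in $W$. Build a directed series-parallel network as follows.

- Each occurrence of a literal becomes a path of four edges labeled by that literal.
- A tuple is the parallel composition of its literals.
- A constraint is the series composition of its tuples.
- $\Phi$ is the parallel composition of its constraints.

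A parallel composition is disconnected when all its parts are, and a series composition when some part is. Deleting the edges with labels in $W$ therefore has this effect:

> (∗) If $W$ is a cover, no path joins the source and the sink, even ignoring directions. Otherwise a directed path from the source to the sink remains.

Identify the source and the sink into one vertex $o$, obtaining a digraph $G$ with vertex set $V=\{0,\dots,|V|-1\}$. It has no parallel edges and no closed directed walk of length three.

***The Clocks.*** Choose distinct primes $\pi_*$ and $\pi_{i,a}$, for $i\in\mathbb Z_3$ and $a\in\mathbb Z_A$. Take them larger than $\max(|V|,A^3)$ and of polynomial magnitude. Number the triples $\tau=(\tau_0,\tau_1,\tau_2)\in\mathbb Z_A^3$ from $0$ to $A^3-1$.

A length $\ell$ *selects* $\tau$ if $\ell\bmod\pi_*$ is the number of $\tau$. It then determines three *pointers*
$$v_i=\ell\bmod\pi_{i,\tau_i}\qquad(i\in\mathbb Z_3).$$
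*Slot* $i$ is *occupied* if $(v_i,v_{i+1})$ is an edge of $G$. At most two slots are occupied, since three would give a closed walk of length three.

***The Tracks.*** A *track* is a tuple $\theta=(i,a,a',x,\gamma)\in\mathbb Z_3\times\mathbb Z_A^2\times X\times\mathbb Z_A$. Define
$$\theta(\tau,i,x,\beta)=(i,\ \tau_i,\ \tau_{i+1},\ x,\ \beta-\tau_{i+2}).$$
Suppose $\ell$ selects $\tau$ and slot $i$ is occupied by an edge labeled $(x,\beta)$. Then the track $\theta(\tau,i,x,\beta)$ is *active* at $\ell$ and *holds* that edge. No other tracks are active. Whether $\theta=(i,a,a',x,\gamma)$ is active, and which edge it holds, depend only on $\ell$ modulo
$$\Pi_\theta=\pi_*\,\pi_{i,a}\,\pi_{i+1,a'}.$$

***The Preferences.*** Give the tracks distinct binary names of length $b=\lceil\log(3A^3|X|)\rceil$. A sequence of length $\ell$ is *active* if it begins with the name of a track active at $\ell$. Order the sequences of length $\ell$ as follows.

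- Inactive sequences tie, strictly below all active ones.
- Sequences on the same track tie.
- If two tracks are active, their slots are $i$ and $i+1$ for a unique $i$. They tie if $v_{i+1}\ne o$. If $v_{i+1}=o$, the track in slot $i$ is strictly preferred.

This is a total preorder with at most three classes. A comparator for it stores the first $b$ letters of both sequences. It then counts the length modulo the product of the at most two relevant moduli $\Pi_\theta$. This comparator can be built in polynomial time.

### 6.2 Analysis

**Lemma 4.** *If $\Phi$ has value $1$, the comparator is represented by a machine with three outputs and at most $2^{b+1}+2^b\pi_{\max}^4$ states, where $\pi_{\max}$ is the largest chosen prime.*

*Proof.* Let $\chi$ be a satisfying assignment. Then $W=\{(x,\chi(x)):x\in X\}$ is a cover. In the network before the identification, delete the edges with labels in $W$. Give *height* $1$ to the vertices in the undirected component of the source, and height $2$ to all others. By (∗), the sink has height $2$. Every edge of $G$ inherits a tail height and a head height, which are equal unless its label is in $W$.

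Give inactive sequences output $0$. Give an active sequence in slot $i$ the head height of its edge if slot $i+1$ is occupied, and the tail height otherwise. If slots $i$ and $i+1$ are occupied, then slot $i+2$ is not. So the first track outputs its head height and the second its tail height. These are equal if $v_{i+1}\neq o$, and are $2$ and $1$ if $v_{i+1}=o$. Hence the outputs represent the comparator.

The output of $\theta=(i,a,a',x,\gamma)$ depends on the third pointer $v_{i+2}$ only when its edge has label $(x,\chi(x))$. This forces $\tau_{i+2}=\chi(x)-\gamma$. So the output is a function of $\ell$ modulo $\Pi_\theta\,\pi_{i+2,\chi(x)-\gamma}$. It is computed by a binary tree of depth $b$ followed by one cycle of this length for each track, with unused leaves absorbing. ∎

**Lemma 5.** *If $\Phi$ has value at most $\eta$, every representing machine has at least $2^{\eta^{-1/d}/3}$ states.*

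*Proof.* Let $h$ be a representing machine with $Z$ states. Let $h_\theta(\ell)$ be its output on the name of $\theta$ followed by $\ell-b$ zeros. For $\ell\ge b+Z$, this function has a period $P_\theta\le Z$. For each triple $\tau$, define
$$W^\tau=\{(x,\beta):\ \pi_{i+2,\tau_{i+2}}\text{ divides }P_{\theta(\tau,i,x,\beta)}\text{ for some }i\in\mathbb Z_3\}.$$

*Step 1: every $W^\tau$ is a cover.* Suppose not. By (∗), some directed cycle through $o$ has no label in $W^\tau$. Traverse it three times to get a closed walk $(u_j)_{j\in\mathbb Z_T}$ with $3\mid T$. Reduce $j$ modulo $3$ whenever it is used as a slot index. Let $(x_j,\beta_j)$ be the label of $(u_j,u_{j+1})$, and put $\theta_j=\theta(\tau,j,x_j,\beta_j)$.

Let $K$ be the product of all periods $P_\theta$ and all chosen primes. For a prime $\pi\mid K$, let $\hat\pi$ be its largest power dividing $K$. By the Chinese remainder theorem, choose $\ell_j\ge b+Z$ congruent to

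- the number of $\tau$ modulo $\hat\pi_*$,
- $u_{j'}$ modulo $\hat\pi_{j',\tau_{j'}}$ for $j'=j-1,j,j+1$, and
- $0$ modulo every other $\hat\pi$.

At length $\ell_j$, the tracks $\theta_{j-1}$ and $\theta_j$ are active and their edges meet at $u_j$. Thus
$$h_{\theta_{j-1}}(\ell_j)\ge h_{\theta_j}(\ell_j),\qquad\text{strictly if }u_j=o. \tag{2}$$
The lengths $\ell_j$ and $\ell_{j+1}$ agree modulo every $\hat\pi$, except possibly the power of $\pi_{j+2,\tau_{j+2}}$. That prime does not divide $P_{\theta_j}$, because $(x_j,\beta_j)\notin W^\tau$. Thus
$$h_{\theta_j}(\ell_j)=h_{\theta_j}(\ell_{j+1}). \tag{3}$$
Chaining (2) and (3) around the walk makes an output strictly greater than itself, a contradiction.

*Step 2: covers are large.* For a cover $W$, put $W_x=\{\beta:(x,\beta)\in W\}$. Let $\mu$ be the distribution of a uniformly random variable of a uniformly random constraint. Assign each $x$ an independent uniform element of $W_x$, or any value if $W_x$ is empty.

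For a constraint $C$, let $w_C\ge1$ be the mean of $|W_x|$ over its variables. By the AM–GM inequality, $C$ is satisfied with probability at least $\prod_{x\in C}|W_x|^{-1}\ge w_C^{-d}$. By convexity, $\eta\ge\mathbb E_C[w_C^{-d}]\ge(\mathbb E_C[w_C])^{-d}$. That is,
$$\sum_x\mu(x)|W_x|\ge\eta^{-1/d}. \tag{4}$$

*Step 3: counting primes.* Fix $x$. For each pair $(\tau,\beta)$ with $\beta\in W^\tau_x$, choose a witnessing slot $i$ and record the track $\theta(\tau,i,x,\beta)$ together with the prime $\pi_{i+2,\tau_{i+2}}$. This record determines $\tau$ and $\beta$. There are $3A^3$ tracks with variable $x$, and each period has at most $\log Z$ prime divisors. Hence
$$\sum_\tau|W_x^\tau|\le3A^3\log Z.$$
Average this over $\mu$ and apply (4) to the $A^3$ covers $W^\tau$. We obtain $\eta^{-1/d}\le3\log Z$. ∎

*Proof of Theorem 4.* Choose $\alpha'\in(\alpha,1)$ and apply the low-error PCP theorem to a formula of size $N$. Build the comparator, and let $n$ be the larger of $N$ and the bound in Lemma 4. Then $n=N^{O(1)}$. Lemma 4 gives the yes case. In the no case, Lemma 5 gives
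$$\log Z\ge\tfrac13\,2^{(\log N)^{\alpha'}/d}>2^{(\log n)^\alpha}$$
for all sufficiently large $N$. ∎

**Corollary 2.** *Consider targets with binary inputs and three outputs, learned from preference and ordinal equivalence queries.*

1. *There is no efficient deterministic learner unless P = NP.*
2. *Even if all counterexamples are shortest, no deterministic learner runs in time $2^{2^{(\log n)^\alpha}}$ for any $0<\alpha<1$, unless 3-SAT is decidable in time $2^{N^{o(1)}}$.*

*Proof.* Given a comparator, we can simulate a teacher. Preference queries are answered by running the comparator. A shortest counterexample to $h$ is found by breadth-first search in the product of the comparator with two copies of $h$.

Suppose a learner takes time at most $T(n)$ against shortest counterexamples. Run it for $T(n)$ steps on an instance from the proof of Theorem 4, at a cost polynomial in $N$ and $T(n)$. In the yes case the simulation is a valid teacher, so a hypothesis is accepted. In the no case none is accepted if $T(n)\le2^{2^{(\log n)^\alpha}}$, because hypotheses have at most $T(n)$ states. This proves the second claim.

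For an $n$-state target and a $Z$-state hypothesis, a shortest counterexample has length less than $n^2Z^2$. An efficient learner therefore has polynomial $T$, which proves the first claim. ∎

***Sources of the Hardness.*** Each of the following changes makes the problem easy again.

- *One more bit of feedback.* A misordered pair contains a sequence on which $h\ne f$. If the teacher points to such a sequence, the learner of Corollary 1 applies.
- *Comparators as hypotheses.* The equal-length part of $\mathrm{cmp}_f$ is computed with $n^2$ states over $\Sigma^I\times\Sigma^I$. If machines over this alphabet may be submitted, L\* learns it directly.
- *Comparisons across lengths.* The learner can then name each class by the first member it meets and order the names by preference. This simulates membership queries, and every misordered pair contains a misnamed sequence.

## 7 Related Work

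***Learning Automata from Preferences.*** REMAP [13] is the closest work. Theorem 1 achieves its goal of exact identification with a strictly weaker teacher, at the price of larger intermediate hypotheses and more queries. Hsiung, Chaudhuri and Biswas [14] extend the symbolic approach to quantitative automata. Shah et al. [18] combine preference and membership queries, and Rahmani and Fu [16] learn preference automata from samples of comparisons. To our knowledge, the equal-length restriction has not been analyzed before.

***Exact Learning.*** The binary search in Section 4.4 is due to Rivest and Schapire [17]. The trunk is a layered construction of the kind used to learn ordered binary decision diagrams [11]. Organizing path lengths by the loops they meet is familiar from Chrobak's work on unary automata [6]. Over a one-letter alphabet our preference queries are vacuous, leaving the setting of Gramlich and Herrmann [12], who proved nearly quadratic bounds on equivalence queries for cycles of prime length. Theorem 2 builds on that use of prime periods, adding $r$ output columns that comparisons cannot see.

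***Hardness of Small Representations.*** Pitt and Warmuth [15] proved that the smallest automaton consistent with a finite sample is NP-hard to approximate within any polynomial of the optimum. A finite sample always has a consistent automaton of linear size, whereas the gap in Theorem 4 is superpolynomial in the whole input. Berwanger and Doyen [4] compare two-tape and finite-state representations of equivalence relations on equal-length histories, with attention to expressiveness and succinctness.

Several ingredients of our reduction are known. Encoding data in residues of a length goes back to Stockmeyer and Meyer [19]. The passage from PCPs to covers is standard for monotone satisfying assignments [1, 10], and (∗) is a label cut formulation as in [20]. The new steps are the three-pointer preferences, which turn cuts into prime factors of periods, and the shifted assignment of tracks, which keeps the yes case polynomial.

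## 8 Conclusion

Equal-length comparisons suffice to identify a Moore machine in polynomial time, but they raise the number of equivalence queries from linear to essentially cubic. With purely ordinal feedback, finding a small machine becomes intractable at three classes.

The cubic lower bound uses long counterexamples and alphabets that grow with $n$. For fixed alphabets, the optimal exponent remains open. The hardness result concerns agreement at all lengths, so it does not apply to a fixed horizon. Under the sliding scale conjecture [3], Lemmas 4 and 5 would strengthen its gap to $n$ versus $2^{n^{\Omega(1)}}$. It would also be interesting to know which of these results survive noisy comparisons, such as those of the Bradley–Terry model [5].
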